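\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\DeclareMathOperator{\tr}{tr}

\title{Degree Bounds for 3D Rotational Invariance and Equivariance\\
with Symmetric Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric tensor networks generate all rotationally invariant and equivariant polynomials, but there are infinitely many such networks. We give explicit finite subfamilies that suffice, for any number of Cartesian or spherical tensors of rank or type at most $L$. Tensor trains whose bonds have type at most $L$ span all invariant and equivariant polynomials. Those of length at most $(L+1)(2L+1)(2L+3)/3$ already generate them. This lowers the exponent in Jordan's classical degree bound for binary forms from six to three. For continuous functions, trains of length $O(L)$ separate all orbits and give universal invariant and equivariant approximation, and this order is optimal. Polynomial generation, in contrast, can require degree greater than $L\log_2L$.
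\end{abstract}

\section{Introduction}

Models of molecules and materials take vectors and tensors as inputs, and their predictions must follow any rotation of those inputs. One way to guarantee this is to compute a fixed list of invariant and equivariant polynomials and to let an unconstrained neural network combine them \cite{Yarotsky}. The expressive power of the model then depends on where the list is cut off.

Zhang, Wang, Zhang, Dong and He \cite{ZWZDH} describe such a list for tuples of Cartesian and spherical tensors. They show that connected symmetric tensor networks generate the $SO(3)$ invariant polynomials. Their main result \cite[Propositions 3.6 and 4.2]{ZWZDH} approximates every continuous equivariant function by expressions
\begin{equation}\label{eq:ansatz}
 \tilde h(\x)=\sum_r q_r\bigl(g_1(\x),\dots,g_m(\x)\bigr)\,t_r(\x),
\end{equation}
in which the $g_i$ are closed networks, the $t_r$ are networks with an open output leg, and the $q_r$ are ordinary polynomials. Beyond vector inputs, the size and shape of the networks are unrestricted. Hilbert's theorem shows that finitely many of them suffice, and the problem of finding such a subfamily is left open there.

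Classical invariant theory gives a partial answer. A spherical tensor of type $l$ is a binary form of degree $2l$. By Jordan's theorem of 1876--79 \cite{Jordan,KW}, polynomials of degree $O(L^6)$ therefore suffice for inputs of type at most $L$. To our knowledge this has remained the best general bound, both for generating the invariants and for separating all orbits.

In this work we show that degree $O(L^3)$ suffices for generation, and that the degree needed in \eqref{eq:ansatz} is of order exactly $L$. Our upper bounds do not depend on the number of inputs and make no genericity assumption. The contributions are the following.
\begin{enumerate}
\item We show that tensor trains span all invariant and equivariant polynomials without any bond of type greater than $L$ (Theorem \ref{thm:bond}).
\item We give an explicit finite generating set of trains, of degree at most $(L+1)(2L+1)(2L+3)/3$ (Theorem \ref{thm:gen}). For systems of binary forms of degree at most $d$, the same proof gives the bound $(d+1)(d+2)(2d+3)/6$ (Corollary \ref{cor:binary}).
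\item We prove that \eqref{eq:ansatz} is universal when the $t_r$ are trains of degree at most $D=\min\{L^2+2L,\,210L\}$ and the $g_i$ are trains of degree at most $2D+1$ (Theorem \ref{thm:approx}).
\item We complement these bounds with examples of classical origin. Universality can require degree $2L-1$, so the linear order is optimal. Generation can require degree greater than $L\log_2L$, so no bound on generators could yield the linear result (Propositions \ref{prop:lowersep} and \ref{prop:lowergen}).
\end{enumerate}

\section{Preliminaries}

\subsection{Cartesian and spherical tensors}
Let $G=SO(3)$. Let $V_l$ be its real irreducible representation of dimension $2l+1$, with an invariant inner product. Elements of $V_l$ are \emph{spherical tensors of type $l$}. Throughout, $L\ge1$ is an integer, the input is
\[
 \x=(\x_1,\dots,\x_n)\in V=V_{l_1}\oplus\dots\oplus V_{l_n},\qquad l_i\le L,
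\]
and the output lies in $V_j$ with $j\le L$.

This setting includes Cartesian tensors of rank at most $L$. Indeed, $(\R^3)^{\otimes r}$ is a direct sum of spaces $V_l$ with $l\le r$, and a linear change of coordinates preserves degrees. A tuple of outputs is treated one component at a time.

\subsection{Invariant and equivariant polynomials}
A map $h:V\to V_j$ is \emph{equivariant} if $h(R\cdot\x)=R\cdot h(\x)$ for all $R\in G$. For $j=0$ it is called \emph{invariant}. The invariant polynomials form a graded algebra $\R[V]^G$, and the equivariant polynomials $V\to V_j$ form a module over it. An invariant is \emph{decomposable} if it is a sum of products of two homogeneous invariants of positive degree. By induction on the degree, a set of homogeneous invariants generates $\R[V]^G$ if and only if it spans each positive degree modulo decomposable invariants.

We write $G_{\x}$ for the stabilizer of $\x$ and $V_j^{G_{\x}}$ for its fixed vectors in $V_j$. Every equivariant map satisfies $h(\x)\in V_j^{G_{\x}}$. Since $G$ is compact, two inputs lie in the same orbit if and only if all invariant polynomials agree on them.

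\subsection{Symmetric tensor trains}
For $|k-l|\le k'\le k+l$ there is a nonzero equivariant bilinear map $V_l\times V_k\to V_{k'}$, unique up to scale. It is the Clebsch--Gordan product, drawn as a triangular network in \cite[Section 6.2]{ZWZDH}. We fix the scale and write the map as $(\y,\bm u)\mapsto M_k^{k'}(\y)\bm u$. For all other $k'$ we put $M_k^{k'}(\y)=0$.

\begin{definition}
A \textbf{train} of length $N$ and type $j$ is an equivariant polynomial
\begin{equation}\label{eq:train}
 t(\x)=M_{k_{N-1}}^{k_N}(\x_{i_N})\cdots M_{k_1}^{k_2}(\x_{i_2})\,M_{k_0}^{k_1}(\x_{i_1})\,1,
 \qquad k_0=0,\quad k_N=j .
\end{equation}
The inputs may be repeated and may come in any order. The numbers $k_s$ are the \textbf{bonds}. The train is \textbf{closed} if $j=0$, and it is an \textbf{$L$-train} if all its bonds are at most $L$.
\end{definition}
The train of length zero is the constant $1$. In graphical form, \eqref{eq:train} is
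\[
\begin{tikzpicture}[baseline=-4mm]
 \foreach \p/\lab in {0/1,1.6/2,4.8/N}{
  \fill (\p,0) circle (2pt);
  \draw (\p,0)--(\p,-0.6) node[below]{$\x_{i_{\lab}}$};}
 \draw (-1,0)--node[above]{$0$}(0,0)--node[above]{$k_1$}(1.6,0)--node[above]{$k_2$}(2.7,0);
 \node at (3.2,0) {$\cdots$};
 \draw (3.7,0)--node[above]{$k_{N-1}$}(4.8,0)--node[above]{$j$}(5.8,0);
\end{tikzpicture}
\]
Trains with unrestricted bonds span all equivariant polynomials. To see this, polarize to obtain multilinear maps, and decompose the tensor product of their arguments one factor at a time.

\section{Tensor train generators}

\subsection{Bounding the bonds}
If the order of the inputs is fixed, a basis of trains needs bonds that grow with the length. This growth can be avoided by exchanging neighbouring inputs. The local step is a relation of the kind given by Gordan's series \cite{GY}.

\begin{lemma}\label{lem:exchange}
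Every equivariant trilinear map $V_a\times V_b\times V_c\to V_d$, with arguments $(\bm u,\y,\bm z)$, is a linear combination of the maps
\[
 M_k^d(\bm z)M_a^k(\y)\bm u\quad\text{and}\quad M_k^d(\y)M_a^k(\bm z)\bm u,
 \qquad 2k\le\max\{a+d,\;b+c\}.
\]
\end{lemma}

\begin{theorem}\label{thm:bond}
Let $j\le L$. Every homogeneous equivariant polynomial $V\to V_j$ of degree $N$ is a linear combination of $L$-trains of length $N$.
\end{theorem}
Both statements are proved in Appendix \ref{app:bond}.

\subsection{Bounding the length}
A long $L$-train must use some bond many times. If the train is closed, cutting it at these places displays it as the trace of a long product of small matrices. Razmyslov's theorem \cite{Razmyslov} shows that such a trace is decomposable. Put
\[
 B=\sum_{k=0}^L(2k+1)^2=\frac{(L+1)(2L+1)(2L+3)}{3}.
\]

\begin{theorem}\label{thm:gen}
The algebra $\R[V]^{SO(3)}$ is generated by the closed $L$-trains in which each value $k$ occurs at most $(2k+1)^2$ times among $k_1,\dots,k_N$. These trains have length at most $B$. For $j\le L$, the module of equivariant polynomials $V\to V_j$ is generated by the $L$-trains of type $j$ and length at most $B-1$.
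\end{theorem}
The proof is in Appendix \ref{app:gen}. The degree of a tensor network generator of \cite{ZWZDH} is its number of input nodes. Hence those with at most $B$ input nodes also form a generating set. The argument extends to half-integer types, where it gives the following improvement of Jordan's degree bound.

\begin{corollary}\label{cor:binary}
The joint $SL_2(\C)$ invariants of any finite system of binary forms of degree at most $d$, with $d\ge1$, are generated in degree at most $(d+1)(d+2)(2d+3)/6$. The same bound holds for the joint covariants.
\end{corollary}

\subsection{A lower bound}
The perpetuants of MacMahon and Stroh \cite{GY,KP} show that $B$ cannot be replaced by a linear function of $L$. Appendix \ref{app:lower} adapts their construction to $SO(3)$.

\begin{proposition}\label{prop:lowergen}
Let the input consist of one vector and $\lfloor\log_2L\rfloor+2$ spherical tensors of type $L$. Then every generating set of $\R[V]^{SO(3)}$ contains a polynomial of degree greater than $L\log_2L$.
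\end{proposition}

\section{Continuous invariant and equivariant functions}
Approximation asks for less than generation. It is enough that the $t_r$ in \eqref{eq:ansatz} span the admissible outputs at each input, and that the $g_i$ distinguish the orbits. Put
\[
 D=\min\{L^2+2L,\;210L\}.
\]

\begin{proposition}\label{prop:span}
For every $\x\in V$ and $j\le L$, the values at $\x$ of the $L$-trains of type $j$ and length at most $D$ span $V_j^{G_{\x}}$.
\end{proposition}
Appendix \ref{app:span} contains the proof. There we regard the inputs as binary forms. A dimension count on the Riemann sphere writes the fixed vectors as quotients of covariants of degree $O(L)$. Positivity of the inner product then removes the denominators.

\begin{proposition}\label{prop:sep}
Two inputs $\x,\x'\in V$ differ by a rotation if and only if all closed $L$-trains of length at most $2D+1$ agree on them.
\end{proposition}

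These two propositions lead to a quantitative form of the approximation theorem of \cite{ZWZDH}.

\begin{theorem}\label{thm:approx}
Let $j\le L$. Let $g_1,\dots,g_m$ be the closed $L$-trains of length at most $2D+1$, and let $t_r$ run over the $L$-trains of type $j$ and length at most $D$.
\begin{enumerate}
\item Every continuous invariant function $V\to\R$ is exactly equal to $q(g_1,\dots,g_m)$ for some continuous $q:\R^m\to\R$.
\item For every continuous equivariant $h:V\to V_j$, every compact $K\subset V$ and every $\eta>0$, there are polynomials $q_r$ such that
\[
 \sup_{\x\in K}\Bigl\|h(\x)-\sum_r q_r\bigl(g_1(\x),\dots,g_m(\x)\bigr)\,t_r(\x)\Bigr\|<\eta .
\]
\end{enumerate}
\end{theorem}
Proposition \ref{prop:sep} and Theorem \ref{thm:approx} are proved in Appendix \ref{app:approx}. Both degree bounds are optimal up to constant factors, even if trains are replaced by arbitrary polynomials.

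\begin{proposition}\label{prop:lowersep}
Let $L\ge2$. On $V_L\oplus V_{L-1}$ the invariant polynomials of degree less than $2L-1$ do not separate the orbits. Every equivariant polynomial $V_1\to V_L$ of degree less than $L$ is zero, although there is a nonzero one of degree $L$.
\end{proposition}
See Appendix \ref{app:lower} for the proof.

\section{Truncated tensor products in geometric neural networks}
Equivariant networks usually discard every tensor product whose type exceeds a fixed cutoff. Consider features $\mathbf h^s_{k,a}\in V_k$, where $s$ is the layer, $k\le L$ the type and $a$ the channel. Start from the constant $1$ and apply layers with scalar weights $w,w'$,
\[
 \mathbf h^{s+1}_{k',a}=\sum_b w^{s}_{k'ab}\,\mathbf h^s_{k',b}
 +\sum_{i,\,b,\,k\le L} w'^{\,s}_{k'kiab}\,M_k^{k'}(\x_i)\,\mathbf h^s_{k,b},\qquad k'\le L .
\]
With one channel for each train, $N$ such layers compute all $L$-trains of length at most $N$. By Theorem \ref{thm:bond}, the truncation therefore loses no equivariant polynomial with output type at most $L$.

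Now let an ordinary neural network read the scalar features and supply the coefficients of the type-$j$ features. By Theorem \ref{thm:approx}, depth $2D+1$ makes this model universal. By Proposition \ref{prop:lowersep}, depth at least $2L-1$ is necessary in general. These statements concern an ordered tuple of tensors, such as the arguments of a message function. They do not address sums over unordered neighbours.

\section{Related work}

\textbf{Degree bounds for generators.}
Jordan's bound \cite{Jordan} was given a modern proof by Kraft and Weyman \cite{KW}. Derksen's general bound \cite{Derksen} gives $O(d^7)$ for a single binary form of degree $d$. Han \cite{Han} recently proved that a complex binary form outside the null cone has a nonvanishing invariant in every admissible degree from $4d^3$ on, a statement that concerns detection and not generation. For particular small representations, such as the elasticity tensor \cite{OKA}, minimal generators are known and their degrees are far below our general bound. Liu and Kileel \cite{LK} compute minimal generators up to a prescribed degree, and Theorem \ref{thm:gen} gives a degree at which that computation is complete for $SO(3)$. Our reordering of trains is a noncommutative analogue of a standard argument for the circle group, in which integer weights are reordered so that their partial sums stay bounded \cite{Lambert}. The trace identities we use are due to Razmyslov and Procesi \cite{Razmyslov,Procesi}; see \cite{Goel} for a recent refinement.

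\textbf{Separation of orbits.}
For band-limited functions on at least three spherical shells, invariants of degree at most three separate generic orbits \cite{BEKK}. Proposition \ref{prop:sep} covers all orbits, as uniform approximation requires. Hordan, Derksen, Petrache and Dym \cite{HDPD} determine the order of the separation degree for a different action, that of rotations and permutations on point clouds. Their lower bound, like Proposition \ref{prop:lowersep}, uses two frequencies about a common axis. The functions $\varphi$ and $\chi_0$ in Appendix \ref{app:span} come from Olver's signature curve of a binary form \cite[Chapter 8]{Olver}, and Lemma \ref{lem:field} adapts his description of symmetries to tuples of real forms. The passage from a spanning degree $D$ to invariants of degree $2D+1$ has a counterpart for finite groups in the work of Blum-Smith and Derksen \cite{BSD}.

\textbf{Universality of equivariant networks.}
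Approximation by means of a full set of generators is due to Yarotsky \cite{Yarotsky}, and its tensor network form to \cite{ZWZDH}. Liu and Kileel \cite{LK} relate approximation by \eqref{eq:ansatz} to pointwise representability, which is close to the last step of our Appendix \ref{app:approx}. The universality results for point cloud networks in \cite{DM,HDPD} use types that grow with the polynomial degree. They include permutation symmetry, which our setting does not.

\section{Conclusion and Discussion}
For tensors of rank or type at most $L$, the tensor network generators can be restricted to trains with bonds at most $L$. Length $O(L^3)$ generates all invariant and equivariant polynomials. Length of order $L$ is sufficient, and in general necessary, for universal approximation.

We have not determined the order of the generation degree, which lies between $L\log L$ and $L^3$. The constant $210$ is not optimized, and for the small $L$ used in applications the bound $L^2+2L$ is the relevant one. Finally, we bound degrees and bonds but not the number of trains. Finding a small sufficient set of trains remains open.

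\newpage
\appendix

\section{Proofs of Lemma \ref{lem:exchange} and Theorem \ref{thm:bond}}\label{app:bond}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
It suffices to prove the statement after complexification, where $V_l\otimes\C=\operatorname{Sym}^{2l}\C^2$ and the group is $SL_2(\C)$. Equivariant trilinear maps correspond to invariant forms in four arguments. Number the arguments $1,2,3,4$, so that their types are $a,b,c,d$.

By the first fundamental theorem for $SL_2$, these forms are spanned by complete contractions with the alternating form on $\C^2$. Such a contraction is a loopless multigraph on $\{1,2,3,4\}$ with vertex degrees $2a,2b,2c,2d$. Let $e_{pq}$ be the number of edges between $p$ and $q$. The Pl\"ucker relation
\[
 [14][23]=[13][24]-[12][34]
\]
lowers both $e_{14}$ and $e_{23}$, so we may assume that one of them is zero.

Let $r$ be the number of edges between $\{1,2\}$ and $\{3,4\}$, and $r'$ the number between $\{1,3\}$ and $\{2,4\}$. Then
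\[
 r+r'=e_{12}+e_{13}+e_{24}+e_{34}+2e_{14}+2e_{23}.
\]
This equals $2a+2d$ if $e_{23}=0$, and $2b+2c$ if $e_{14}=0$. Hence $\min\{r,r'\}\le\max\{a+d,b+c\}$.

The contraction depends on arguments $1$ and $2$ through an equivariant map from their tensor product to $(\C^2)^{\otimes r}$. This map kills every component of type $k$ with $2k>r$. The contraction is therefore a combination of the maps $M_k^d(\bm z)M_a^k(\y)\bm u$ with $2k\le r$. In the same way it is a combination of the maps $M_k^d(\y)M_a^k(\bm z)\bm u$ with $2k\le r'$. Use the expansion given by the smaller of $r$ and $r'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bond}]
Trains of length $N$ span the polynomials in question. We treat one train, by induction on $k_1+\dots+k_N$. Suppose its largest bond exceeds $L$, and let $s$ be the first position where that bond occurs. Since $k_0,k_N\le L$, we have $0<s<N$. Also $k_{s-1}<k_s$ and $k_{s+1}\le k_s$, so
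\[
 2k_s>\max\{k_{s-1}+k_{s+1},\;l_{i_s}+l_{i_{s+1}}\}.
\]
Apply Lemma \ref{lem:exchange} to $M_{k_s}^{k_{s+1}}(\x_{i_{s+1}})M_{k_{s-1}}^{k_s}(\x_{i_s})$. The train becomes a combination of trains in which the bond at position $s$ is smaller and all other bonds are unchanged. The induction hypothesis applies to each of them.
\end{proof}

\section{Proofs of Theorem \ref{thm:gen} and Corollary \ref{cor:binary}}\label{app:gen}

We recall Razmyslov's theorem \cite{Razmyslov} together with its short proof.

\begin{lemma}\label{lem:raz}
Let $r>d^2$. For $d\times d$ matrices $A_1,\dots,A_r$, the function $\tr(A_r\cdots A_1)$ is a rational linear combination of products of two or more traces of nonempty words, each $A_i$ occurring once in each product.
\end{lemma}
\begin{proof}
For $\sigma\in S_r$ let $\tr_\sigma$ be the trace of $\sigma\circ(A_1\otimes\dots\otimes A_r)$ on $(\C^d)^{\otimes r}$. It is a product of traces of words, one for each cycle of $\sigma$. Let $J\subset\mathbb QS_r$ be the sum of the simple two-sided ideals whose Young diagrams have more than $d$ rows. By Schur--Weyl duality, $\sum a_\sigma\tr_\sigma=0$ whenever $\sum a_\sigma\sigma\in J$. Let $P$ be the span of the permutations with at least two cycles. It suffices to show that $J+P=\mathbb QS_r$.

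The automorphism $\theta(\sigma)=\operatorname{sgn}(\sigma)\sigma$ transposes Young diagrams. A diagram with $r>d^2$ boxes has more than $d$ rows or more than $d$ columns, so $J+\theta(J)=\mathbb QS_r$. All $r$-cycles have sign $(-1)^{r-1}$, so $\theta(a)-(-1)^{r-1}a\in P$ for every $a$. Hence $\theta(J)\subset J+P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
By Theorem \ref{thm:bond}, closed $L$-trains span the invariants. Write such a train as $t=M_N\cdots M_1$, where $M_s:V_{k_{s-1}}\to V_{k_s}$ is linear in $\x$. It is a $1\times1$ matrix and equals its own trace. Suppose that the value $k$ occurs at positions $1\le s_1<\dots<s_r\le N$, with $r>(2k+1)^2$. Define endomorphisms of $V_k$ by
\[
 A_p=M_{s_{p+1}}\cdots M_{s_p+1}\quad(1\le p<r),\qquad
 A_r=(M_{s_1}\cdots M_1)(M_N\cdots M_{s_r+1}).
\]
By cyclicity of the trace, $t=\tr(A_r\cdots A_1)$. Each $A_p$ is homogeneous of positive degree in $\x$, and rotating $\x$ conjugates all the $A_p$ by the same matrix. So the trace of any nonempty word in the $A_p$ is an invariant of positive degree. By Lemma \ref{lem:raz}, $t$ is decomposable. The remaining closed $L$-trains therefore generate $\R[V]^G$, and their length is at most $\sum_{k\le L}(2k+1)^2=B$.

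Now let $h:V\to V_j$ be a homogeneous equivariant polynomial of degree at least $B$. Then $\langle\y,h(\x)\rangle$ is an invariant of degree greater than $B$ on $V\oplus V_j$. By the first part, applied to this space, it is decomposable. Taking the terms linear in $\y$ gives
\[
 \langle\y,h(\x)\rangle=\sum_a p_a(\x)\,\langle\y,h_a(\x)\rangle ,
\]
where the $p_a$ are invariants of positive degree and the $h_a$ are equivariant polynomials of lower degree than $h$. So the module is generated in degree at most $B-1$, and Theorem \ref{thm:bond} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
Work over $\C$ with $V_l=\operatorname{Sym}^{2l}\C^2$ for $l\in\frac12\mathbb Z_{\ge0}$, and put $L=d/2$. The Clebsch--Gordan map now also requires $k+l-k'\in\mathbb Z$. The proofs of Lemma \ref{lem:exchange}, Theorem \ref{thm:bond} and the first part of Theorem \ref{thm:gen} apply unchanged. The possible bond spaces have dimensions $1,2,\dots,d+1$, which gives the bound $1^2+\dots+(d+1)^2$. Covariants are the joint invariants of the system enlarged by one linear form.
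\end{proof}

\section{Proof of Proposition \ref{prop:span}}\label{app:span}

Fix $\x\in V$. Let $E_j(s)\subset V_j^{G_{\x}}$ be the space of values at $\x$ of equivariant polynomials $V\to V_j$ of degree at most $s$. By Theorem \ref{thm:bond}, for $j\le L$ it is spanned by values of $L$-trains of length at most $s$, and
\begin{equation}\label{eq:rec}
 E_j(s+1)=E_j(s)+\sum_{i}\sum_{k\le L}M_k^j(\x_i)E_k(s).
\end{equation}
By \eqref{eq:rec}, the number $\sum_{j\le L}\dim E_j(s)$ increases strictly with $s$ until it becomes constant. It starts at $1$ and never exceeds $(L+1)^2$, so it is constant from $s=L^2+2L$ on. It therefore remains to prove that
\begin{equation}\label{eq:goal}
 E_j(210L)=V_j^{G_{\x}}\qquad(j\le L).
\end{equation}
We discard the inputs that are zero or have type $0$, which does not change $G_{\x}$. If no input remains, then $G_{\x}=G$ and \eqref{eq:goal} is clear.

\subsection{Binary forms and cost}
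Let $G=PSU(2)$ act on the Riemann sphere. A \emph{$k$-differential} is an expression $a(z)\,dz^k$ with $a$ rational and $k\in\mathbb Z$. If it is nonzero, its number of poles minus its number of zeros on the sphere is $2k$. We identify $V_l\otimes\C$ with the holomorphic $(-l)$-differentials, whose coefficients are the polynomials of degree at most $2l$. We call them \emph{forms of type $l$}. Complex conjugation on $V_l\otimes\C$ is induced, up to a scalar, by the antipodal map $z\mapsto-1/\bar z$. So the $2l$ roots of a nonzero element of $V_l$ come in antipodal pairs of equal multiplicity.

A form, of any type $l$, has \emph{cost at most $s$} if it is the value at $\x$ of an equivariant polynomial $V\to V_l\otimes\C$ of degree at most $s$. Forms of a given type and of cost at most $s$ make up a complex vector space. Costs add under equivariant bilinear maps, in particular under products. The following lemma allows us to divide.

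\begin{lemma}\label{lem:positive}
Let $F\in V_j$ be orthogonal to $E_j(2s)$. Suppose there is a form $c\neq0$ such that $c$ and $cF$ both have cost at most $s$. Then $F=0$.
\end{lemma}
\begin{proof}
Use an invariant Hermitian product to define the functional $\y\mapsto\langle c\y,cF\rangle$ on $V_j$. Since $V$ is real, the conjugate of a polynomial on $V$ is a polynomial. The functional is therefore the value at $\x$ of an equivariant polynomial $V\to V_j^*\otimes\C$ of degree at most $2s$. Its real and imaginary parts are inner products with elements of $E_j(2s)$, so it vanishes at $\y=F$. Thus $\|cF\|^2=0$, and $F=0$.
\end{proof}

Suppose that \eqref{eq:goal} fails. Then the orthogonal complement $\mathcal F$ of $E_j(210L)$ in $V_j^{G_{\x}}$ is nonzero. We shall find nonzero $F\in\mathcal F$ and $c$ such that $c$ and $cF$ have cost at most $105L$, which contradicts Lemma \ref{lem:positive}.

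Let $f$ be one of the inputs and let $l\ge1$ be its type. We use the same letter for a form and for its coefficient. The Hessian
\[
 H=\bigl(2l\,ff''-(2l-1)f'^2\bigr)\,dz^{2-2l}
\]
is a form of type $2l-2$ and cost at most $2$. Put $Q=H/f^2$. A root of $f$ has multiplicity $\mu\le l$, and $Q$ has a double pole there with leading coefficient $\mu(\mu-2l)\ne0$. It has no other poles. So if $f$ has $\sigma$ distinct roots, then $Q$ has exactly $2\sigma-4$ zeros, counted with multiplicity.

\subsection{Inputs with a common axis}
Suppose that all roots of all inputs lie in one antipodal pair. After a rotation, each $\x_i$ is a multiple of $\zeta^{l_i}$, where $\zeta=z\,dz^{-1}$. Then $G_{\x}$ contains the rotations about the axis, so any nonzero $F\in\mathcal F$ is a multiple of $\zeta^j$.

The half-turn $z\mapsto1/z$ sends $\zeta$ to $-\zeta$. If all $l_i$ are even, it lies in $G_{\x}$ and so $j$ is even. Otherwise we choose $f$ with $l$ odd. In both cases $j=al+2b$ with $a\in\{0,1\}$, $b\in\mathbb Z$ and $|2b|\le L$. Since $f^2/H$ is a nonzero multiple of $\zeta^2$, the form $F$ is a multiple of $f^a(f^2/H)^b$. The numerator and denominator of this expression have cost at most $L+1$, which gives the contradiction.

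From now on, the roots of the inputs comprise more than two points.

\subsection{Functions of bounded cost that determine the symmetries}
For a $k$-differential $\alpha=a\,dz^k$ put
\[
 \nabla\alpha=\Bigl(la'+k\,a\frac{f'}{f}\Bigr)dz^{k+1}.
\]
For $\alpha\neq0$ we have $\nabla\alpha/\alpha=d\log(\alpha^lf^k)$, and $\alpha^lf^k$ is a function. So $\nabla$ does not depend on the coordinate. It obeys the Leibniz rule, kills $f$, and equals $l\cdot d$ on functions. If $\alpha$ is a form, then $f\nabla\alpha$ is, up to a constant, the Jacobian of $f$ and $\alpha$. It is again a form, and it depends bilinearly and equivariantly on $f$ and $\alpha$.

If $\sigma>2$, let $A=H$. If $\sigma=2$, let $A$ be an input with a root that is not a root of $f$. Let $Z$ be the set of roots of $fA$, and put $\nu=|Z|-2$. In both cases $Z$ contains all zeros of $Q$ and at least one point that is not a root of $f$, and $1\le\nu\le6L$. Define
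\[
 W=f\nabla A,\qquad \omega=\frac{\nabla A}{A}=\frac{W}{fA}.
\]
The forms $W$ and $fA$ have cost at most $3$. The $1$-differential $\omega$ is a logarithmic derivative. Its poles are simple and lie in $Z$, and it has a pole at each point of $Z$ that is not a root of $f$. In particular $\omega\ne0$, and $\omega$ has at most $\nu$ zeros. Moreover
\begin{equation}\label{eq:kappa}
 d\log(Q^lf^2)=\nabla Q/Q=\kappa\,\omega ,
\end{equation}
with $\kappa=1$ if $\sigma>2$ and $\kappa=0$ if $\sigma=2$. In the second case this holds because $Q^lf^2$ has no zeros or poles.

Consider the rational functions
\begin{equation}\label{eq:functions}
 \varphi=\frac{\omega^2}{Q}=\frac{W^2}{A^2H},\qquad
 \chi_0=\frac{\nabla^2A}{AQ}=\frac{f\nabla W}{AH},\qquad
 \chi_i=\frac{\nabla\x_i}{\x_i\,\omega}=\frac{A\,f\nabla\x_i}{\x_iW}\quad(i\ge1).
\end{equation}
In the last fraction for $\varphi$, the numerator and denominator have cost at most $6$. In the last fraction for each $\chi_i$, $i\ge0$, they have cost at most $4$ and type at most $4L$. The function $\varphi$ is finite at the roots of $f$ and outside $Z$. At every other point $z$ it has a pole of order $2+\operatorname{ord}_zQ$. Writing $\deg$ for the number of poles, we obtain
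\begin{equation}\label{eq:degrees}
 \deg\varphi=2(|Z|-\sigma)+2\sigma-4=2\nu,\qquad \deg\chi_i\le8L .
\end{equation}
Let $\Gamma$ be the group of rotations that send each input $\x_i$ to $\pm\x_i$.

\begin{lemma}\label{lem:field}
The group $\Gamma$ is finite, and $\C(\varphi,\chi_0,\chi_1,\dots,\chi_n)=\C(z)^\Gamma$.
\end{lemma}
\begin{proof}
Let $\Gamma'$ be the group of M\"obius maps that multiply each input by a scalar, that is, preserve its roots with their multiplicities. It permutes a finite set of more than two points, so it is finite. It is normalized by the antipodal map, which acts on matrices $\gamma\in SL_2(\C)$ by $\gamma\mapsto(\gamma^\dagger)^{-1}$. For $\gamma\in\Gamma'$, the positive definite matrix $\gamma^\dagger\gamma$ thus has finite order and equals $1$. So $\gamma$ is a rotation. The scalars are then real and of modulus one, and hence $\Gamma'=\Gamma$.

Let $\mathcal K=\C(\varphi,\chi_0,\dots,\chi_n)$. Changing the signs of inputs does not change the functions \eqref{eq:functions}, so $\mathcal K\subset\C(z)^\Gamma$. Since $\varphi$ is nonconstant, L\"uroth's theorem gives $\mathcal K=\C(\rho)$ with $\rho$ nonconstant. It suffices to show that a general fibre of $\rho$ lies in one $\Gamma$-orbit, because then $[\C(z):\mathcal K]\le|\Gamma|$.

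Two points of a general fibre are related by a local biholomorphism $\gamma$ with $\rho\circ\gamma=\rho$. This map preserves $\varphi$, $d\varphi$ and every $\chi_i$. From $\nabla\omega=\nabla^2A/A-\omega^2=(\chi_0-\varphi)Q$ and \eqref{eq:kappa} we get
\[
 l\,d\varphi=\bigl(2\chi_0-(2+\kappa)\varphi\bigr)\,\omega .
\]
As $d\varphi\neq0$, the map $\gamma$ preserves $\omega$, and hence also $Q=\omega^2/\varphi$. By \eqref{eq:kappa} it multiplies $Q^lf^2$ by a constant, so it multiplies $f$ by a constant. It also preserves $\chi_i\omega=d\log(\x_i^{\,l}f^{-l_i})$ for $i\ge1$, so it multiplies every $\x_i$ by a constant.

It remains to see that $\gamma$ is a M\"obius map. Locally put $v=f(z)^{1/(2l)}$ and $w=(\gamma')^{-1/2}$. Then $Q=4l^2(v''/v)\,dz^2$, and $(v\circ\gamma)\,w$ is a constant multiple of $v$. Differentiating twice and using $\gamma''w+2\gamma'w'=0$ gives
\[
 \frac{v''}{v}=\Bigl(\frac{v''}{v}\circ\gamma\Bigr)\gamma'^2+\frac{w''}{w}.
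\]
Since $\gamma$ preserves $Q$, we have $w''=0$. So $\gamma'=(az+b)^{-2}$ for some constants $a,b$, and $\gamma$ is a M\"obius map. Thus $\gamma\in\Gamma'=\Gamma$.
\end{proof}

\subsection{The dimension count}
The quotient $\Gamma/G_{\x}$ embeds in $\{\pm1\}^n$ through the signs of the inputs. Every finite subgroup of $SO(3)$ is generated by two elements, so this quotient has order at most $4$. Each of its characters is therefore a product of at most two input signs.

Let $h$ be an equivariant polynomial and $\gamma\in\Gamma$. Then $\gamma\cdot h(\x)=h(\pm\x_1,\dots,\pm\x_n)$ is the value at $\x$ of an equivariant polynomial of the same degree. So $\Gamma$ preserves $E_j(210L)$. It also preserves $V_j^{G_{\x}}$, and hence $\mathcal F$, on which it acts by commuting involutions. Choose a common eigenvector $F\ne0$ in $\mathcal F$. There are $p,q\in\{1,\x_1,\dots,\x_n\}$, of types $l_p\le l_q$, such that $Fp/q$ is $\Gamma$-invariant. Put $k=j+l_p-l_q$, so that $|k|\le L$, and let
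\[
 y=\frac{Fp}{q}\,\omega^k\in\C(z)^\Gamma .
\]
Counting the zeros of $y$ if $k\ge0$, and its poles if $k<0$, gives
\begin{equation}\label{eq:degy}
 \deg y\le L\nu+4L .
\end{equation}

Let $\delta=[\C(z)^\Gamma:\C(\varphi)]=2\nu/|\Gamma|$. For $i\geq0$ let $r_i$ be the degree of $\chi_i$ over $\C(\varphi,\chi_0,\dots,\chi_{i-1})$. By Lemma \ref{lem:field} we have $\prod_i r_i=\delta$, and so
\[
 m:=\sum_i(r_i-1)\le\delta-1\le2\nu-1 .
\]
Put $N=9L$ and
\[
 S=\operatorname{span}_\C\Bigl\{\varphi^a\prod_i\chi_i^{a_i}:\ 0\le a\le N,\ 0\le a_i<r_i\Bigr\}.
\]
The products $\prod_i\chi_i^{a_i}$ are linearly independent over $\C(\varphi)$, so $\dim S=(N+1)\delta$.

Write $(\cdot)_\infty$ for the polar divisor. The spaces $S$ and $yS$ consist of $\Gamma$-invariant functions whose poles are bounded by
\[
 \Delta=N(\varphi)_\infty+\sum_i(r_i-1)(\chi_i)_\infty+(y)_\infty .
\]
By \eqref{eq:degrees} and \eqref{eq:degy},
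\[
 \deg\Delta\le2\nu N+8L(2\nu-1)+L\nu+4L\le4\nu N .
\]
The divisor $\Delta$ is the pullback of an effective divisor on $\mathbb P^1/\Gamma\cong\mathbb P^1$, of degree at most $4\nu N/|\Gamma|=2N\delta$. Hence
\[
 \dim(S+yS)\le2N\delta+1<2\dim S ,
\]
and there are nonzero $u_1,u_2\in S$ with $u_1=yu_2$.

We now clear denominators. Let $T$ be the product of $(A^2H)^N$ and the $(r_i-1)$-th powers of the denominators of the $\chi_i$ in the last fractions of \eqref{eq:functions}. Then $Tu_1$ and $Tu_2$ are nonzero forms of cost at most
\[
 6N+4m\le54L+4(12L-1)=102L-4 .
\]
Recall that $\omega=W/(fA)$. The relation $u_1=yu_2$ gives
\[
\begin{aligned}
 c&=p\,W^k\,Tu_2, & cF&=q\,(fA)^k\,Tu_1 &&\text{if }k\ge0,\\
 c&=p\,(fA)^{-k}\,Tu_2, & cF&=q\,W^{-k}\,Tu_1 &&\text{if }k<0,
\end{aligned}
\]
where the first equation in each line defines $c$. In both cases $c\neq0$, and $c$ and $cF$ have cost at most $1+3L+102L-4<105L$. This contradicts Lemma \ref{lem:positive}, and so proves \eqref{eq:goal} and Proposition \ref{prop:span}. \qed

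\section{Proofs of Proposition \ref{prop:sep} and Theorem \ref{thm:approx}}\label{app:approx}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
One direction is clear. Suppose that the stated trains agree at $\x$ and $\x'$. By Theorem \ref{thm:bond}, so do all invariants of degree at most $2D+1$. For $j\le L$ let $Y_j(s)\subset V_j\oplus V_j$ be the space of pairs $(h(\x),h(\x'))$, where $h:V\to V_j$ is an equivariant polynomial of degree at most $s$.

We claim that $Y_j(D+1)=Y_j(D)$. Let $h$ have degree at most $D+1$. Proposition \ref{prop:span} at $\x$ gives an equivariant $h_1$ of degree at most $D$ with $h_1(\x)=h(\x)$. The same proposition at $\x'$ gives an equivariant $h_2$ of degree at most $D$ with $h_2(\x')=(h-h_1)(\x')$. The invariant $\langle h-h_1,h_2\rangle$ has degree at most $2D+1$ and vanishes at $\x$. So it vanishes at $\x'$, where it equals $\|(h-h_1)(\x')\|^2$. Hence $h_1(\x')=h(\x')$, which proves the claim.

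By Theorem \ref{thm:bond}, the spaces $Y_j(s)$ satisfy the recursion \eqref{eq:rec} with $M_k^j(\x_i)\oplus M_k^j(\x_i')$ in place of $M_k^j(\x_i)$. It follows that $Y_j(s)=Y_j(D)$ for all $s\ge D$ and $j\le L$. Since $Y_0(D)$ lies in the diagonal, all invariant polynomials agree at $\x$ and $\x'$. The two inputs therefore lie in one orbit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
The map $g=(g_1,\dots,g_m)$ separates orbits by Proposition \ref{prop:sep}. It is proper, because its components include nonzero multiples of all $\|\x_i\|^2$. So it induces a homeomorphism from $V/G$ onto a closed subset of $\R^m$. The first statement now follows from the Tietze extension theorem.

For the second statement, replace $K$ by $G\cdot K$. Let $\x\in K$. Since $h(\x)\in V_j^{G_{\x}}$, Proposition \ref{prop:span} gives constants $a_r$ with $h(\x)=\sum_r a_rt_r(\x)$. The set on which $\|h-\sum_r a_rt_r\|<\eta/2$ is open, is $G$-invariant, and contains $\x$. Cover $K$ by finitely many such sets, choose a subordinate partition of unity on $K$, and average it over $G$. Combining the constants with this partition gives continuous invariant functions $b_r$ on $K$ with $\|h-\sum_r b_rt_r\|<\eta/2$ on $K$. By the Stone--Weierstrass theorem on $K/G$, each $b_r$ is a uniform limit of polynomials in $g_1,\dots,g_m$. The finitely many $t_r$ are bounded on $K$, and the statement follows.
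\end{proof}

\section{Proofs of Propositions \ref{prop:lowergen} and \ref{prop:lowersep}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lowergen}]
We may complexify. Put $r=\lfloor\log_2L\rfloor+2$ and $w=2^{r-1}-1\le2L$. Identify $V_1\otimes\C$ with $\mathfrak{sl}_2$, and let $e\in\mathfrak{sl}_2$ be the raising operator. Write
\[
 U=(V_L\otimes\C)^{\otimes r}=\C[X_1,\dots,X_r]/(X_1^{2L+1},\dots,X_r^{2L+1}),
\]
where $e$ acts on the $i$-th factor as multiplication by $X_i$. Homogeneous polynomials of degree $w$ have weight $w-rL$. Put $X_I=\sum_{i\in I}X_i$, and consider
\[
 \Psi=\prod_{\emptyset\ne I\subset\{1,\dots,r-1\}}X_I ,
\]
which has degree $w$. In degrees at most $2L$, the quotient $U/eU$ coincides with $\C[X_1,\dots,X_{r-1}]$. So there is a functional $\lambda\in U^*$, supported in degree $w$, with $\lambda(eU)=0$ and $\lambda(\Psi)\ne0$.

This $\lambda$ is a highest weight vector of weight $k=rL-w$, and it generates a copy of $V_k\otimes\C$ in $U^*$. Composing its inclusion with the $k$-th power map $V_1\otimes\C\to V_k\otimes\C$ gives an invariant $p(\x_1,\dots,\x_r,\bm v)$. It is multilinear in the $\x_i$, has degree $k$ in $\bm v$, and after scaling satisfies $p(\,\cdot\,,e)=\lambda$.

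Suppose that $p$ is decomposable. Then it is a sum of products $p'p''$ of multihomogeneous invariants of positive degree. In each product we may take $p'$ to be the factor that does not involve $\x_r$. It is multilinear in $(\x_i)_{i\in I}$ for some $I\subset\{1,\dots,r-1\}$. If $I$ is empty, then $p'$ is an invariant of $\bm v$ alone and vanishes at the nilpotent element $e$. Otherwise the functional $p'(\,\cdot\,,e)$ is killed by $e$, because $[e,e]=0$. Then $(p'p'')(\,\cdot\,,e)$ vanishes on $X_IU$, which contains $\Psi$. In either case the product contributes nothing to $\lambda(\Psi)$, a contradiction.

Hence a generator of degree $r+k$ is needed. Write $\log_2L=r-2+\theta$ with $0\le\theta<1$. Since $2^{1-\theta}\le2-\theta$, we have
\[
 r+k>rL-2^{r-1}=L(r-2^{1-\theta})\ge L\log_2L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lowersep}]
For $l\geq1$, the space $V_l$ contains a plane, identified with $\C$, on which the rotation by $\theta$ about a fixed axis acts as $e^{il\theta}$. Let $u$ and $w$ be the coordinates on these planes in $V_L$ and $V_{L-1}$. An invariant restricts to a combination of monomials $u^a\bar u^{a'}w^b\bar w^{b'}$ with
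\[
 L(a-a')+(L-1)(b-b')=0 .
\]
In degree less than $2L-1$ this forces $a=a'$ and $b=b'$. So all invariants of such degree are constant on the circle $u=1$, $|w|=1$. The tensor $u=1$ is, up to a scalar, the binary form $z^{2L}+c$ with $|c|=1$. It has $2L\ge4$ distinct roots, so its stabilizer is finite. The circle therefore meets infinitely many orbits.

For the second statement, $V_L$ does not occur in $V_1^{\otimes N}$ when $N<L$. The solid spherical harmonics of degree $L$ give a nonzero equivariant polynomial $V_1\to V_L$.
\end{proof}

\end{document}
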